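# Drawing random place fields exactly from their neural code

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial neural code lists the sets of neurons that fire together. For place cells, drawing the code means finding convex sets whose Euler diagram has exactly the listed zones. Inductively pierced codes can be drawn efficiently with balls, but the code of many overlapping place fields is typically not inductively pierced. We consider $n$ independent random balls in $\mathbb R^d$, for fixed $d\ge2$. Their centers lie in a fixed bounded connected open set, their radii lie in a fixed interval of positive numbers, and their densities are unknown but bounded above and below. We give a polynomial-time algorithm that, with high probability, finds balls realizing their code exactly. We also show that, with high probability, every realization by balls agrees with the true place fields to within $n^{-d+\varepsilon}$ after a Möbius transformation, and can then be deformed into them without changing the code. The exponent $d$ is optimal.

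## 1. Introduction

A *place cell* is a hippocampal neuron that fires when an animal is in a particular region, its *place field* [OD]. If $n$ place cells have place fields $U_1,\dots,U_n\subset\mathbb R^d$, each location $x$ produces a *codeword* $c\in\{0,1\}^n$, with $c_i=1$ when $x\in U_i$. The set $\mathcal C$ of codewords is the *neural code*, and the place fields are a *realization* of it. The brain has access to the code but not to the place fields. This leads to the question studied by Gross, Obatake and Youngs [GOY]: *how can a realization be drawn from the code alone?*

Their answer concerns *inductively pierced* codes, which are built one neuron at a time and were introduced for drawing Euler diagrams with circles [SZHR]. They recognize $0$- and $1$-inductively pierced codes from the canonical form of the neural ideal [CIVY]. Curry, Jeffs, Youngs and Zhao [CJYZ] extended this to all inductively pierced codes and constructed realizations by balls. For general codes, convex realizability in the plane is decidable [BJ] but NP-hard [KLR]. It is also NP-hard to decide whether an arrangement of pseudocircles can be drawn with circles [KM].

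These results leave open what happens for the codes that place cells typically produce. A large random family of circular place fields is almost never inductively pierced (Example 2.6), and the hardness results concern specially constructed instances. We show that typical codes can be drawn, and that the drawing recovers the true place fields.

**Theorem 1.1.** *Fix $d\ge2$, a bounded connected open set $X\subset\mathbb R^d$, numbers $0<r_-<r_+$, and $\varepsilon>0$. Choose $n$ balls independently, so that the center and radius of each have a density on $X\times(r_-,r_+)$ bounded above and below by fixed positive constants. Let $\mathcal C$ be their code. With probability tending to $1$ as $n\to\infty$, the following hold.*

1. *A deterministic polynomial-time algorithm, given only $\mathcal C$ and $d$, outputs balls whose code is exactly $\mathcal C$.*
2. *Every realization of $\mathcal C$ by balls is carried by a Möbius transformation to within $n^{-d+\varepsilon}$ of the original balls, in every center and radius.*
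3. *Up to a Möbius transformation, every realization by balls can be deformed into the original one through realizations by balls.*
4. *Statement (2) is false with $n^{-d-\varepsilon}$ in place of $n^{-d+\varepsilon}$.*

Möbius transformations preserve codes, so they cannot be removed from (2). In the plane, the code locates each circle to within about $n^{-2}$, although neighboring centers are about $n^{-1/2}$ apart. Statements (1)–(3) remain true when only a constant fraction of the fields are distributed as above and the others are placed arbitrarily in the same range and then slightly perturbed (Theorem 6.1).

The closest earlier work is of three kinds. Curto and Itskov [CI] reconstructed the geometry of an environment approximately from simulated codes of random disks. Combinatorial data are known to determine dense configurations approximately, or in the limit, for distance comparisons [KvL, AC, EJ] and for order types [GHJSV]. Finally, random and perturbed order types have realizations with small integer coordinates [FH, DDGG, HMS]. Those realizations come from rounding the true points, so they do not give a way to find one from the combinatorial data. To our knowledge, no polynomial-time exact drawing algorithm was known for codes of random balls.

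Our starting point is the general relationship graph of [GOY], which we extend to a simplicial complex. Its faces record the signs of certain Gram determinants. We solve these sign conditions by a sequence of linear programs, starting from a rough drawing found by exhaustive sampling in the manner of [AKK]. The main task is to show that the sign conditions constrain *every* ball tightly enough for the linearization to be accurate. We deduce this from a spectral estimate for the random hypergraph of $(d+1)$-tuples of spheres that nearly pass through a common point.

The paper is organized as follows. Section 2 introduces the general relationship complex and the random model. Section 3 shows that all realizations are close to the true one. Section 4 determines how close. Section 5 gives the algorithm, and Section 6 summarizes the results and their limits.

## 2. Definitions and Notation

### 2.1. Balls and Möbius transformations

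Let $V$ be the space of polynomials $q(x)=\alpha|x|^2-2z\cdot x+t$ on $\mathbb R^d$, with the quadratic form
$$\langle q,q\rangle=|z|^2-\alpha t$$
of signature $(d+1,1)$. Let $A=\{\alpha=1\}$, and let $A_0=\{\alpha=0\}$ be the space of affine functions. We identify the open ball with center $z$ and radius $r$ with $q=|x-z|^2-r^2\in A$, and write $S(q)$ for its boundary sphere.

The *code* $\mathcal C(q)$ of a family $q=(q_1,\dots,q_n)$ is the set of codewords of points lying on none of the spheres. In general position this is the usual code. We do not require zones to be connected. We write $\|p-q\|=\max_i|p_i-q_i|$, where $|\cdot|$ is the maximum norm in $(\alpha,z,t)$.

Put $N_x=|\,\cdot-x|^2$ for $x\in\mathbb R^d$, and put $N_\infty=1$ and $q(\infty)=\alpha$. For $x,y\in\mathbb S^d=\mathbb R^d\cup\{\infty\}$ we have
$$q(x)=-2\langle q,N_x\rangle,\qquad \langle N_x,N_y\rangle\le0.$$
The null vectors of $V$ are the multiples of the $N_x$.

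A Möbius transformation $g$ of $\mathbb S^d$ acts linearly on $V$, preserving the form, and $(gq)(gx)$ has the sign of $q(x)$. When $\alpha(gq)>0$ we write $g\cdot q=gq/\alpha(gq)\in A$. If $g$ takes each ball of a family to a ball, it preserves the code. The infinitesimal generators of this action on $A$ are the *Möbius fields*
$$\xi(q)=\Lambda q-\alpha(\Lambda q)\,q,\tag{1}$$
where $\Lambda:V\to V$ is skew for the form.

Let $O\subset A$ be the connected open set of balls with center in $X$ and radius in $(r_-,r_+)$, and let $K$ be its closure. Let $\Omega=\bigcup_{q\in O}S(q)$, an open subset of $\mathbb R^d$.

**Lemma 2.1.**

1. *For every $q\in K$, the sphere $S(q)$ meets $\Omega$.*
2. *If $q\in O$, $x\in S(q)$ and $x'\in\mathbb S^d\setminus\{x\}$, then there are balls in $O$ arbitrarily close to $q$ that take strictly opposite signs at $x$ and $x'$.*
3. *Let $q\in V$ define a sphere, and let $u\ne0$ be a polynomial of degree at most two. If $uq\ge0$ on an open set meeting the sphere, then $u$ is a positive multiple of $q$.*

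*Proof.* (1) Take $z\in X$ close to, and different from, the center of $q$. As $x$ runs over $S(q)$, the distance $|x-z|$ fills an interval with the radius of $q$ in its interior. This interval meets $(r_-,r_+)$.

(2) Add a small constant to $q$ if $q(x')\neq0$, and a small affine function otherwise.

(3) The polynomial $u$ vanishes on an open piece of the sphere. Since $d\ge2$, it is divisible by $q$. ∎

### 2.2. The general relationship complex

A set $\sigma\subseteq[n]$ is *shattered* by $\mathcal C$ if all $2^{|\sigma|}$ patterns occur in the coordinates $\sigma$. Equivalently, no element of the canonical form $CF(J_{\mathcal C})$ uses only variables indexed by $\sigma$. The shattered sets form the *general relationship complex*, whose edges form the graph $G(\mathcal C)$ of [GOY]. For $1\le|\sigma|\le d+1$, put $s_\sigma=1$ if $\sigma$ is shattered and $s_\sigma=-1$ otherwise, and put
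$$F_\sigma(q)=\det\big(\langle q_i,q_j\rangle\big)_{i,j\in\sigma}.$$
The *margin* of $q$ is $\mu(q)=\min_\sigma|F_\sigma(q)|$.

The next two lemmas are essentially known; compare [An] and [FS, §8.3].

**Lemma 2.2.** *The set $\sigma$ is shattered by $\mathcal C(q)$ if and only if $F_\sigma(q)>0$. Hence $s_\sigma F_\sigma(p)\ge0$ for every realization $p$ of $\mathcal C(q)$ by balls.*

*Proof.* The Gram matrix has at most one negative eigenvalue, so $F_\sigma>0$ exactly when it is positive definite. If it is not, some nontrivial combination $u=\sum c_iq_i$ has $\langle u,u\rangle\le0$, and such a $u$ does not take both signs. If $\sigma$ were shattered, it would.

Suppose the matrix is positive definite, and let $\epsilon_i\in\{\pm1\}$. Choose $w$ in the span of the $q_i$ with $\langle w,q_i\rangle=-\epsilon_i$. Choose $T$ orthogonal to that span with $\langle T,T\rangle=-\langle w,w\rangle$. The vectors $w\pm T$ are null and have positive inner product, so one of them is a positive multiple of some $N_x$. Then $q_i(x)$ has sign $\epsilon_i$, as it does at nearby finite points. ∎

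**Lemma 2.3.** *The code is constant along any continuous path of families of balls with positive margin.*

*Proof.* If $\mu(q)>0$, the gradients of the $q_i$ that vanish at a point $x$ are independent. Otherwise a nontrivial combination of at most $d+1$ of these $q_i$ is a multiple of $N_x$. It is then orthogonal to each of them, so some $F_\sigma$ vanishes.

Codewords persist under small perturbations. Conversely, suppose $c\neq0$ is a codeword of families converging to $q$. Passing to a limit of witnesses gives a point at which the inequalities for $c$ hold weakly. By independence of the gradients, they hold strictly at a nearby point. ∎

### 2.3. Random place fields

Fix $\lambda\in(0,1)$. Densities are taken with respect to Lebesgue measure on $A$. Using center and radius instead changes only $\lambda$.

**Definition 2.4.** A family of $n$ independent random balls in $K$ is *semi-random* if at least $\lambda n$ of them have a density on $O$ with values in $[\lambda,1/\lambda]$. The others have arbitrary distributions on $K$ and may be deterministic. The family is *random* if all $n$ balls have such a density.

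"With high probability" means with probability tending to $1$. We take the families for different $n$ to be independent, so that we can also speak of almost sure limits. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely every nonempty open subset of $O$ eventually contains a positive proportion of the balls. The letter $C$ denotes constants independent of $n$.

Fix a small compact symmetric neighborhood $\mathcal N$ of the identity in the Möbius group. For $g\in\mathcal N$ and balls $p_i$ near $K$, the $g\cdot p_i$ are balls, and $F_\sigma(g\cdot p)$ equals $F_\sigma(p)$ times a factor between two positive constants.

**Lemma 2.5.** *Suppose the $q_i\in K$ are independent and have densities at most $D\ge1$. For every $\nu<1$,*
$$\Pr\big(|F_\sigma(q)|\le u\big)\le C_\nu D^{d+1}u^\nu .$$
*In particular, if $D\le n^{1/7}$, then $\mu(q)\ge n^{-2d+1/2}$ with high probability.*

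*Proof.* Let $j=|\sigma|$. Multiply the $q_i$, $i\in\sigma$, by independent uniform scalars in $[1,2]$, which changes $F_\sigma$ by a bounded factor. Let $M$ be the $(d+2)\times j$ matrix of their coordinates in a basis in which the form is $I-2ee^T$, with $e$ a unit vector. The density of $M$ is at most $CD^{d+1}$ times the standard Gaussian density.

We have $F_\sigma=\det(M^TM)(1-2B)$, where $B$ is the squared length of the projection of $e$ to the column space of $M$. For Gaussian $M$ the two factors are independent. The first is a product of independent $\chi^2$ variables, each with at least two degrees of freedom, and $B$ has a beta distribution. Hence $\mathbb E|F_\sigma|^{-\nu}<\infty$, and Markov's inequality applies. The last claim is a union bound, since $\frac87(d+1)<2d-\frac12$. ∎

**Example 2.6.** Take three balls of radius $r$ centered at $-\tau e,0,\tau e$, where $e$ is a unit vector and $\tau<r$ is small. All pairs have $F_\sigma>0$. The span of the three balls contains the null vector $1$, which is not orthogonal to them, so $F_{123}<0$. These conditions are open. With high probability a semi-random family contains such a triple, so its canonical form has an element of degree three. Its code is therefore not inductively pierced [CJYZ, Proposition 4].

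## 3. Global Rigidity of the Code

In this section we show that a dense family has no realizations far from its Möbius images. No randomness is needed.

**Theorem 3.1.** *Let $q=q^{(n)}$ be finite families of balls in $K$ that become dense in $K$ as $n\to\infty$. Let $p=p^{(n)}$ be any families of balls with $\mathcal C(p)=\mathcal C(q)$. Then there are Möbius transformations $g_n$ with $\|g_n\cdot p-q\|\to0$.*

The difficulty is that $p$ might degenerate. We rule this out with the classical construction of a projective coordinate net. As in Mnëv's work [Mn], an incidence is replaced by inequalities that surround it. Dyadic constructions are used for a similar purpose in [KvL, AC].

For each $x\in\mathbb S^d$, choose a zone of $q$ whose closure contains $x$, and let $\Phi_n(x)\in\mathbb R^d$ be a point of the corresponding zone of $p$. Then
$$q_i(x)\ne0\ \Longrightarrow\ p_i(\Phi_n(x))\text{ has the sign of }q_i(x).\tag{2}$$
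Fix $q_*\in O$ and $x_0\in S(q_*)$. Since zones are open, we may assume $\Phi_n(x)\ne\Phi_n(x_0)$ for $x\ne x_0$.

Let $\iota$ and $\iota_n$ be inversions centered at $x_0$ and $\Phi_n(x_0)$. Put
$$u_i=\iota q_i,\qquad u_i'=\iota_np_i,\qquad \Psi_n=\iota_n\Phi_n\iota .$$
Then $\Psi_n$ fixes $\infty$, maps $\mathbb R^d$ to itself, and satisfies (2) for $u_i,u_i'$. Let $\tilde O\subset V$ be the open set of nonzero multiples of elements of $\iota O$. It contains the nonconstant affine function $h_*=\iota q_*$. Every element of $\tilde O$ is a limit of multiples of the $u_i$. Whenever we rescale $u_i$, we rescale $u_i'$ by the same factor.

We identify $\mathbb R^d$ with the set of rays $[y]$ in the half-space $\{y_0>0\}\subset\mathbb R^{d+1}$, and affine functions with linear functionals. Write $\hat\Psi_n(w)=(1,\Psi_n(w))$.

**Definition.** A sequence of vectors $y_n'$ *follows* a vector $y$ in the half-space if $y'_n$ is a nontrivial nonnegative combination of vectors $\hat\Psi_n(w)$, where the points $w$ tend uniformly to $[y]$. A sequence of functionals $h_n'$ *follows* $h$ if, whenever $w_n\to w$ and $h(w)\ne0$, the number $h_n'(\hat\Psi_n(w_n))$ eventually has the sign of $h(w)$.

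If $y_n'$ follows $y$, $h_n'$ follows $h$, and $h(y)\ne0$, then $h_n'(y_n')$ eventually has the sign of $h(y)$.

**Lemma 3.2.**

1. *Suppose $h\in\tilde O\cap A_0$ vanishes at independent vectors $y^1,\dots,y^d$, which are followed by $y^{1\prime}_n,\dots,y_n^{d\prime}$. Then $h$ is followed by functionals that vanish at all the $y_n^{a\prime}$ for large $n$.*
2. *Suppose independent functionals $h^1,\dots,h^d$ vanish at a vector $y$ in the half-space, and are followed by $h_n^{1\prime},\dots,h_n^{d\prime}$. Then $y$ is followed by vectors at which all the $h_n^{a\prime}$ vanish for large $n$.*

*Proof.* We use the fact that a set meeting every open orthant has $0$ in its convex hull.

(1) Write $y_n^{a\prime}=\sum_wc_w\hat\Psi_n(w)$ and put $L_a(u)=\sum_wc_w\,u(\Psi_n(w))$ for $u\in V$. The functional $\alpha$ and the evaluations at $[y^1],\dots,[y^d]$ are independent on $V$. So every sign pattern at $\infty,[y^1],\dots,[y^d]$ is attained by elements of $\tilde O$ arbitrarily close to $h$.

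By density and a diagonal argument, for each pattern we can choose rescaled $u_{i(n)}\to h$ having the prescribed signs at $\infty$ and at all the points $w$ used in the $y_n^{a\prime}$. By (2), the vectors $(\alpha,L_1,\dots,L_d)(u'_{i(n)})$ meet every open orthant. Some convex combination $h_n'$ of the $u'_{i(n)}$ therefore has $\alpha=L_1=\dots=L_d=0$. It is affine and vanishes at the $y_n^{a\prime}$. It follows $h$ by (2), because every $u_{i(n)}$ tends to $h$.

(2) For each sign pattern choose points $w_n$ at which $h^1,\dots,h^d$ have that pattern. Let them tend to $[y]$ so slowly that the $h_n^{a\prime}(\hat\Psi_n(w_n))$ have the same pattern. Take a suitable convex combination of the $\hat\Psi_n(w_n)$. ∎

**Lemma 3.3.** *There are an open set $B\subset\mathbb R^d$, meeting the zero set of an affine function in $\tilde O$, and projective transformations $\Lambda_n$ such that $\Lambda_n\Psi_n\to\mathrm{id}$ locally uniformly on $B$.*

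*Proof.* We first find a basis $e_0,\dots,e_d$ in the half-space whose dual basis $h_0,\dots,h_d$ has the property that all the functionals
$$h_0,\quad h_a-\tau h_0,\quad h_a-h_b,\quad h_a+h_b-2\tau h_0\qquad(1\le a\ne b\le d,\ 0\le\tau\le1)\tag{3}$$
lie in $\tilde O$. Choose $v$ with $v_0=0$ and $h_*(v)=1$. Complete it to a basis by $e_1,\dots,e_d$ in the half-space, and put $e_0=v+\sum_a a\,e_a$. None of the functionals (3) vanishes at $v$. Now apply to the basis the linear map that fixes $\ker h_*$ and multiplies $v$ by a small $\zeta>0$. This map preserves $y_0$, and it replaces each functional $h$ by $h+(\zeta^{-1}-1)h(v)h_*$. By compactness, all of these lie in $\tilde O$ when $\zeta$ is small.

Put $e=\sum_{a=0}^de_a$. By Lemma 3.2(1), each $h_a$ is followed by functionals that vanish at $\hat\Psi_n([e_b])$ for $b\ne a$. They are eventually positive at $\hat\Psi_n([e_a])$ and $\hat\Psi_n([e])$. So for large $n$ there is $\Lambda_n\in GL_{d+1}$ taking these $d+2$ vectors to positive multiples of $e_0,\dots,e_d,e$.

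Call $y$ *fixed* if $\Lambda_n^{-1}y$ follows $y$, and call $h$ *fixed* if $h\circ\Lambda_n$ follows $h$. The vectors $e_0,\dots,e_d,e$ are fixed. Lemma 3.2 gives two rules.

- A functional in (3) that vanishes at $d$ independent fixed vectors is fixed.
- A vector in the half-space at which $d$ independent fixed functionals vanish is fixed.

Indeed, the lemma produces multiples of $h\circ\Lambda_n$ and of $\Lambda_n^{-1}y$. Testing against a suitable $e_c$ or $h_c$ shows that the multiples are positive.

Let $T$ be the set of $\tau\in[0,1]$ such that $h_a-\tau h_0$ is fixed for all $a\geq 1$. The first rule shows that $0,1\in T$ and that each $h_a-h_b$ is fixed. Suppose $\tau\ne\tau'$ lie in $T$, and let $\bar\tau$ be their average. The vectors $e_0+\tau e_1+\tau'e_2$ and $e_0+\tau'e_1+\tau e_2$ are fixed. Together with $e_3,\dots,e_d$ they show that $h_1+h_2-2\bar\tau h_0$ is fixed. Using the $h_1-h_b$, we see that $e_0+\bar\tau\sum_{a\ge1}e_a$ is fixed, and hence $\bar\tau\in T$. So $T$ contains all dyadic numbers in $[0,1]$.

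Let $B=\{[y]:0<h_a(y)<h_0(y)\text{ for }a\ge1\}$, and let $w_n\to w\in B$. At $\Lambda_n\hat\Psi_n(w_n)$, the functional $h_0$ is eventually positive. Comparison with dyadic numbers shows that $h_a/h_0$ tends to its value at $w$. Finally, $B$ meets the zero set of $h_1-h_0/2$. ∎

*Proof of Theorem 3.1.* We first show that the $\Lambda_n$ may be taken to be similarities. Regard $V$ as a space of quadratic forms on $\mathbb R^{d+1}$, and put $V_n=\{u\circ\Lambda_n^{-1}:u\in V\}$.

Let $u\in\tilde O$ define a sphere meeting $B$, and choose rescaled $u_{i(n)}\to u$. By (2) and Lemma 3.3, every limit $Q$ of the normalized forms $u'_{i(n)}\circ\Lambda_n^{-1}$ satisfies $Qu\ge0$ on $B$. By Lemma 2.1(3), $Q$ is a multiple of $u$. These $u$ form a nonempty open subset of $V$, so $V_n\to V$ in the Grassmannian.

The space $V_n$ contains $(y_0\circ\Lambda_n^{-1})^2$. Since $d\ge2$, the only squares of linear forms in $V$ are multiples of $y_0^2$. After composing $\Lambda_n$ with maps tending to the identity, we may therefore assume that $\Lambda_n$ is affine. Then $V_n=A_0\oplus\mathbb RQ_n$ for a positive definite form $Q_n$ on $\mathbb R^d$, which we can normalize to tend to $|x|^2$. A second such composition makes $\Lambda_n$ a similarity.

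Put $g_n=\iota\Lambda_n\iota_n$, and replace $p$ by $g_np$ and $\Phi_n$ by $g_n\Phi_n$. Let $G$ be the largest open subset of $\mathbb R^d$ on which $\Phi_n\to\mathrm{id}$ locally uniformly. Let $O'$ be the set of balls in $O$ whose spheres meet $G$. It is open, and it is nonempty by Lemma 3.3. By (2) and Lemma 2.1(3), along any subsequence,
$$q_{i(n)}\to\bar q\in K\ \text{ and }\ S(\bar q)\cap G\neq\emptyset\quad\Longrightarrow\quad p_{i(n)}\to\bar q\ \text{ up to positive scaling}.\tag{4}$$

We claim that the open set $\bigcup_{\bar q\in O'}S(\bar q)$ lies in $G$. Otherwise there are a point $x$ in it and, along a subsequence, $x_n\to x$ with $\Phi_n(x_n)\to x'\ne x$. By Lemma 2.1(2), some $\bar q\in O'$ has opposite signs at $x$ and $x'$. Choosing $q_{i(n)}\to\bar q$, we get a contradiction between (2) and (4).

Thus a ball of $O$ lies in $O'$ as soon as its sphere meets the sphere of a ball in $O'$. Every sphere from $O$ crosses another one transversally, and this persists under perturbation. Hence $O'$ is closed in $O$. Since $O$ is connected, $O'=O$ and $\Omega\subseteq G$. By Lemma 2.1(1), statement (4) applies to every $\bar q\in K$, and compactness of $K$ finishes the proof. ∎

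## 4. Near-Incidences and the Rate of Rigidity

We now make Theorem 3.1 quantitative.

**Theorem 4.1.** *Let $q$ be semi-random and let $\varepsilon>0$. With high probability, every realization $p$ of $\mathcal C(q)$ by balls has the following properties.*

1. *$\|g\cdot p-q\|\le n^{-d+\varepsilon}$ for some Möbius transformation $g$.*
2. *If $\mu(q)\ge n^{-2d+1/2}$, then $g$ can be chosen so that, in addition, every family on the segment from $q$ to $g\cdot p$ has code $\mathcal C(q)$.*

The algorithm will need a version for approximate realizations.

**Proposition 4.2.** *Let $q$ be semi-random and let $0<\varepsilon<1$. There is a constant $\kappa$ such that the following holds with high probability. If $p\in A^n$ and $\eta\ge n^{-d+\varepsilon}$ satisfy*
$$\|p-q\|\le1/\kappa\qquad\text{and}\qquad s_\sigma F_\sigma(p)\ge-\eta\quad\text{for all }|\sigma|=d+1,$$
*then $\|p-g\cdot q\|\le\kappa\eta$ for some $g\in\mathcal N$.*

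We prove this through three lemmas. The first treats the continuum of all balls in $O$, and the other two transfer the result to the sample.

If $q_0,\dots,q_d\in A$ have affinely independent centers $z_a$, there is a unique point $x$ at which they all take the same value $P$. Write $x=\sum\beta_az_a$ with $\sum\beta_a=1$. Then $\sum\beta_aq_a=N_x+P$. This vector has square $-P$ and is orthogonal to each $q_a-q_0$. Therefore the Gram determinant of the tuple is
$$F=-\det(z_1-z_0,\dots,z_d-z_0)^2\,P.\tag{5}$$
Differentiating $q_a(x)=P$ and using $\sum\beta_a\nabla q_a(x)=0$ gives
$$dP[f_0,\dots,f_d]=\sum_{a=0}^d\ell_a[f_a],\qquad\text{where }\ell_a[f]=\beta_af(x)\text{ for }f\in A_0.\tag{6}$$

Let $Y\subset A^{d+1}$ be the open set of such tuples with all $\beta_a\neq0$, and let $Z=\{P=0\}\subset Y$. A tuple in $Z$ consists of $d+1$ spheres through a common point $x$, with $x,z_0,\dots,z_d$ in general position. If $\xi$ is a Möbius field, then on $Z$
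$$dP[\xi(q_0),\dots,\xi(q_d)]=(\Lambda N_x)(x)=0.$$

**Lemma 4.3.** *Let $f:O\to A_0$ be smooth, and suppose $dP[f(q_0),\dots,f(q_d)]=0$ on $Z\cap O^{d+1}$. Then $f$ is a Möbius field.*

*Proof.* Fix $x\in\Omega$. The balls $q\in O$ with $q(x)=0$ are parametrized by an open set of centers $z$. By (6), the numbers $f(q)(x)$ satisfy the same linear relation as the vectors $z-x$, for every $d+1$ of these balls in general position. Fixing $d$ of them and using continuity, we find a linear function $L_x$ with
$$f(q)(x)=L_x(z-x)\qquad(q\in O,\ q(x)=0).\tag{7}$$

Let $q\in O$ and $w\in A_0$, and suppose the hyperplane $\{w=0\}$ cuts the ball $q$. For $x\in S(q)\cap\{w=0\}$, equation (7) shows that $f(q+\tau w)(x)$ is affine in $\tau$. So $D^2f(q)[w,w]$ vanishes on $S(q)\cap\{w=0\}$. This set affinely spans the hyperplane, so $D^2f(q)[w,w]$ is a multiple of $w$. Being true on an open set, this holds for all $w$. Hence there is a linear functional $\theta=\theta_q$ with
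$$D^2f(q)[u,w]=\theta(u)w+\theta(w)u.$$

Differentiate in a direction $v$ and use the symmetry of $D^3f$ in $u$ and $v$. For independent $u,v,w$, the coefficient of $u$ gives $(\partial_v\theta)(w)=0$. Since $\dim A_0\ge3$ and $O$ is connected, $\theta$ is constant. Thus
$$f(q_*+w)=c+Bw+\theta(w)w$$
for some $c\in A_0$ and some linear map $B$. This has the form (1), with $\Lambda q_*=c$ and $\Lambda w=Bw-\theta(w)q_*$.

It remains to make $\Lambda$ skew. Equation (7) now reads $(\Lambda q)(x)=L_x(z-x)$. Both sides are affine on the hyperplane $\{q\in A:q(x)=0\}$, so the equation holds at $q=N_x$. Thus $\langle\Lambda N_x,N_x\rangle=0$ for $x\in\Omega$, and hence for all $x$. A quadratic form vanishing on the null cone is a multiple of $\langle\cdot,\cdot\rangle$. Subtracting a multiple of the identity from $\Lambda$ makes it skew and does not change $f$. ∎

Let $\mathfrak m$ be surface measure on $Z$ divided by $|\nabla P|$. By a *test function* we mean a standard nonnegative smooth bump function $\varphi$, with rational center and radius, whose support lies in $Y\cap(A\times O^d)$. There are countably many.

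Let $H(q_0)$ be the density of the image of $\varphi\ell_0\mathfrak m$ under projection to $q_0$. For $1\le a\le d$, let $W_a(q_0,q_a)$ be the density of the image of $\varphi\ell_a\mathfrak m$ under projection to $(q_0,q_a)$. These functions take values in $A_0^*$, and they are smooth. Indeed, since $d\ge2$ there is a position $b\notin\{0,a\}$. By (6), the derivative of $P$ in the constant term of $q_b$ is $\beta_b\ne0$, so $P$ can locally replace that coordinate.

Let $I$ be the set of indices with a density $\rho_j$ in $[\lambda,1/\lambda]$. We condition on all the other balls. Split $I$ into $d+2$ nearly equal classes $I_c$, and put $\omega_j=1/(|I_c|\rho_j(q_j))$ for $j\in I_c$. Almost surely, the measure with mass $\omega_j$ at $q_j$, $j\in I_c$, converges weakly to Lebesgue measure on $O$.

Put $\eta_0=n^{-d+\varepsilon}$. Choose a test function $\varphi$, a sign $s$, and an injection $\pi$ from $\{0,\dots,d\}$ to the set of classes. We consider tuples $e=(j_0,\dots,j_d)$ with $j_a\in I_{\pi(a)}$ for $a\ge1$, and with either $j_0\in I_{\pi(0)}$ or $j_0\notin I$. Give $e$ the weight
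$$w_e=\omega_{j_1}\cdots\omega_{j_d}\;\varphi(q_e)\;\eta_0^{-1}\,\mathbf 1\big[0<sP(q_e)<\eta_0\big].$$
Call $e$ *active* if $w_e\ne0$. For $1\le a\le d$, let $M_a$ be the matrix with rows $i\in I_{\pi(0)}$, columns $j\in I_{\pi(a)}$, and entries
$$M_a(i,j)=\sum_{e:\ j_0=i,\ j_a=j}w_e\,\ell_a(q_e).$$
For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_2$ is the spectral norm.

**Lemma 4.4.** *Almost surely, for every $\varphi,s,\pi$, the following hold as $n\to\infty$.*

1. *Uniformly in $i$, we have $\sum_{j_0=i}w_e\le C$ and $\sum_{j_0=i}w_e\ell_0(q_e)=H(q_i)+o(1)$.*
2. *$M_a=\big(\omega_jW_a(q_i,q_j)\big)_{i,j}+E_a+R_a$, where $\|E_a\|_\infty=o(1)$, $\|R_a\|_\infty\le C$ and $\|R_a\|_2\le Cn^{-\varepsilon/3}$.*

*Proof.* We have $w_e\le Cn^{-\varepsilon}$. If all balls of a tuple but one are fixed and the remaining one has index in $I$, then the tuple is active with probability at most $C\eta_0$. This follows by using $P$ as a coordinate.

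*Codegrees.* Prescribe all but $k\le d-1$ entries of $e$, and let the others range over their classes. We claim that, with probability $1-n^{-\omega(1)}$, at most $(\log n)^k$ of these tuples are active. This is clear for $k=0$.

For $k\ge1$, group the tuples by one of their free entries and condition on the other classes. The group counts are independent, and their total mean is at most $Cn^k\eta_0\le1$. By induction we may truncate them at $(\log n)^{k-1}$. Chernoff's bound then gives failure probability at most $(e/\log n)^{\log n}$. A union bound over the prescriptions proves the claim.

*Concentration.* Fix $b\notin\{0,a\}$, condition on all classes except $I_{\pi(b)}$, and work with one scalar coordinate of $\ell_a$. Grouping by $l=j_b$ gives $M_a=\sum_lX_l$ with independent $X_l$. By the claim, all absolute row and column sums of all the $X_l$ are at most
$$L=Cn^{-\varepsilon}(\log n)^{d-1},$$
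except with probability $n^{-\omega(1)}$. Replace $X_l$ by $0$ when it violates this bound. This preserves independence. By Markov's inequality, it changes the conditional mean by $n^{-\omega(1)}$, except with probability $n^{-\omega(1)}$.

Now $\|X_l\|_2\le L$. Each entry of $X_l$ has conditional expected absolute value at most $Cn^{-\varepsilon}n^{d-2}\eta_0=Cn^{-2}$. Bounding spectral norms by row sums, we find that $\sum\mathbb EX_lX_l^T$ and $\sum\mathbb EX_l^TX_l$ have norm at most $CL$.

The matrix Bernstein inequality [Tr, Theorem 1.6] concerns independent centered $n_1\times n_2$ matrices of norm at most $L'$, for which the two variance sums have norm at most $v$. It states that their sum has norm at least $u$ with probability at most
$$(n_1+n_2)\exp\!\Big(-\frac{u^2/2}{v+L'u/3}\Big).$$
Taking $u=n^{-\varepsilon/3}$ shows that $R_a=M_a-\mathbb EM_a$ satisfies $\|R_a\|_2\le Cn^{-\varepsilon/3}$ with probability $1-n^{-\omega(1)}$.

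*The mean.* Taking the conditional expectation replaces the weighted sum over $j_b$ by
$$\eta_0^{-1}\int\varphi\,\ell_a\,\mathbf 1[0<sP<\eta_0]\,dq_b .$$
With $P$ as a coordinate, we see that this converges uniformly to a smooth function of the other balls, independent of $s$. By weak convergence and equicontinuity, the weighted sums over the remaining positions converge uniformly to integrals. Hence $\mathbb EM_a(i,j)=\omega_j(W_a(q_i,q_j)+o(1))$.

Statement (1) follows in the same way, with $i$ fixed and the scalar Bernstein inequality. It gives $\|M_a\|_\infty\le C$, and so $\|R_a\|_\infty\le C$. All failure probabilities are summable in $n$, so the Borel–Cantelli lemma applies. ∎

**Lemma 4.5.** *Almost surely, the following holds along every subsequence. Suppose $\delta=\delta^{(n)}\in A_0^n$ is bounded, and that for each $\varphi,s,\pi$,*
$$s\,dP(q_e)[\delta_e]\ge-o(1)\quad\text{uniformly over active }e.\tag{8}$$
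*Then, along a further subsequence, $\max_i|\delta_i-\xi(q_i)|\to0$ for some Möbius field $\xi$.*

*Proof.* Pass to a subsequence on which, for each class $c$, the vector measure with mass $\omega_j\delta_j$ at $q_j$, $j\in I_c$, converges weakly. The limit has a bounded density $f_c$ on $O$. Multiply (8) by $w_e$ and sum over the tuples with $j_0=i\in I_{\pi(0)}$. Lemma 4.4 gives, uniformly in $i$,
$$s\Big(H(q_i)[\delta_i]+U(q_i)+\sum_{a}(R_a\delta)_i\Big)\ge-o(1),\tag{9}$$
where
$$U(q_0)=\sum_{a=1}^d\int W_a(q_0,q_a)[f_{\pi(a)}(q_a)]\,dq_a .$$

We next record a spanning property. Let $q_0\in K$. Every point $x$ of the nonempty, relatively open set $S(q_0)\cap\Omega$ is the common point of a tuple in $Z\cap(\{q_0\}\times O^d)$. For a small test function around that tuple, $H(q_0)$ is nonzero and nearly proportional to evaluation at $x$. These evaluations span $A_0^*$. By compactness, there are finitely many test functions whose functionals $H(q_0)$ span $A_0^*$ uniformly for $q_0\in K$.

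*The weak limit is a Möbius field.* Multiply (9) by $\omega_i$ and sum over $i$. The terms involving $R_a$ tend to $0$ by the Cauchy–Schwarz inequality. Using both signs $s$, we obtain
$$\int_Z\varphi\sum_{a=0}^d\ell_a[f_{\pi(a)}(q_a)]\,d\mathfrak m=0$$
for every test function supported in $O^{d+1}$. The sum therefore vanishes $\mathfrak m$-almost everywhere on $Z\cap O^{d+1}$. Integrating out $q_1,\dots,q_d$ gives
$$H(q_0)[f_{\pi(0)}(q_0)]=-U(q_0)$$
for almost every $q_0\in O$ and every test function. By the spanning property, $f_{\pi(0)}$ is smooth and is determined by $f_{\pi(1)},\dots,f_{\pi(d)}$. There are $d+2$ classes, so any two can serve as $\pi(0)$ with the same remaining $d$. Thus all the $f_c$ are equal. By Lemma 4.3 they are a Möbius field $\xi$.

*The convergence is uniform.* Replace $\delta_i$ by $\delta_i-\xi(q_i)$. Since $dP$ annihilates $\xi$ on $Z$, condition (8) still holds, and now $U=0$. Using (9) with both signs and the spanning property, we get
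$$|\delta_i|\le C\sum_R|(R\delta)_i|+o(1)\qquad(i\in I).\tag{10}$$
Here $R$ runs over finitely many of the matrices $R_a$, extended by zero.

Suppose the restriction of $\delta$ to $I$ can be written as $\delta'+\delta''$, with $\|\delta'\|=o(1)$ and with $\delta''$ of Euclidean norm at most $\Theta$. Since $\|R\|_\infty\le C$, inequality (10) gives
$$|\delta_i|\le C\sum_R|(R\delta'')_i|+o(1).$$
So there is another such decomposition with $\Theta$ replaced by $Cn^{-\varepsilon/3}\Theta$. Start with $\delta'=0$ and $\Theta=C\sqrt n$. After $\lceil2/\varepsilon\rceil$ repetitions we have $\Theta=o(1)$. Hence $\max_{i\in I}|\delta_i|\to0$.

For $i\notin I$, summing (8) and using Lemma 4.4(1) now gives $sH(q_i)[\delta_i]\ge-o(1)$ for both signs. The spanning property shows that these $\delta_i$ also tend uniformly to $0$. ∎

*Proof of Proposition 4.2.* Let $\kappa_n$ be the infimum of the constants that work for the $n$th family. The $\kappa_n$ are independent, so $\limsup\kappa_n$ is almost surely constant by Kolmogorov's zero–one law. It suffices to show that it is finite.

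Suppose not. Along a subsequence there are $p$ and $\eta\ge\eta_0$ satisfying the sign conditions, with $\|p-q\|\to0$ and
$$\Delta:=\min_{g\in\mathcal N}\|g\cdot p-q\|\gg\eta .$$
The minimizers tend to the identity, because the $q_i$ become dense in $K$. Replace $p$ by the minimizing $g\cdot p$, which changes $\eta$ by a bounded factor, and put $\delta=(p-q)/\Delta$.

Let $e$ be active, with underlying set $\sigma$. By (5) and Lemma 2.2 we have $s_\sigma=-s$, and so $sP(p_e)\ge-C\eta$. Since $sP(q_e)<\eta_0$, Taylor's formula gives
$$s\,dP(q_e)[\delta_e]\ge-C(\eta/\Delta+\Delta)=-o(1).$$
By Lemma 4.5, along a further subsequence $p_i=q_i+\Delta\xi(q_i)+o(\Delta)$ uniformly in $i$. Applying the flow of $\xi$ for time $-\Delta$ brings $p$ within $o(\Delta)$ of $q$. The composite transformation is still in $\mathcal N$, which contradicts the minimality of $\Delta$. ∎

*Proof of Theorem 4.1.* We may assume $\varepsilon\le1/8$. Let $\kappa$ be given by Proposition 4.2 for $\varepsilon/2$. By Theorem 3.1, with high probability every realization has a Möbius image within $1/\kappa$ of $q$. By Lemma 2.2, the proposition applies to this image with $\eta=n^{-d+\varepsilon/2}$. This proves (1).

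For (2), put $\delta=g\cdot p-q$. The second derivatives of $F_\sigma$ are bounded near $K$, and $s_\sigma F_\sigma(g\cdot p)\ge0$. For $0\le\tau<1$ we therefore have
$$s_\sigma F_\sigma(q+\tau\delta)\ge(1-\tau)\mu(q)-C\tau(1-\tau)\|\delta\|^2>0,$$
since $\|\delta\|^2\le n^{-2d+1/4}$. Now apply Lemma 2.3. ∎

The exponent is optimal, by a counting argument like the one used for distance comparisons in [EJ].

**Proposition 4.6.** *Let $q$ be random and let $\varepsilon>0$. With high probability, $\mathcal C(q)$ has a realization $p$ by balls, no Möbius image of which is within $n^{-d-\varepsilon}$ of $q$.*

*Proof.* There are $O(n^d)$ sets $\sigma$ containing $1$. By Lemma 2.5, with high probability they all have $|F_\sigma(q)|\ge n^{-d-\varepsilon/4}$. Obtain $p$ by adding the constant $n^{-d-\varepsilon/2}$ to $q_1$. By Lemma 2.3 the code is unchanged.

Suppose $\|g\cdot p-q\|\le n^{-d-\varepsilon}$. With high probability, some $d+3$ of $q_2,\dots,q_n$ are close to a fixed projective frame of $V$ lying in $O$. A projective transformation depends smoothly on the image of a frame, so $g$ moves every ball near $K$ by at most $Cn^{-d-\varepsilon}$. It therefore cannot bring $p_1$ within $n^{-d-\varepsilon}$ of $q_1$. ∎

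## 5. The Drawing Algorithm

Rigidity determines each ball to about $n^{-d}$, so the error in linearizing $F_\sigma$ can be reduced to about $n^{-2d}$. The margin of a random family is about $n^{-d-1}$. Since $2d>d+1$, a linear program can satisfy all the sign conditions exactly.

**Theorem 5.1.** *For fixed $d\ge2$, Algorithm 5.2 runs in polynomial time. Any family it outputs realizes the input code, and has rational coefficients with $O(\log n)$ bits. If the input is $\mathcal C(q)$ for a semi-random family $q$, then the probability that $\mu(q)\ge n^{-2d+1/2}$ and the algorithm fails tends to $0$.*

Put $m=\lceil\sqrt{\log n}\,\rceil$ and $\Gamma=\frac1m\mathbb Z\cap[-m,m]$.

**Algorithm 5.2.**

**Input:** a code $\mathcal C$ on $n$ neurons.

**Output:** a realization of $\mathcal C$ by balls in $\mathbb R^d$, or "fail".

*Step 0.* Compute the signs $s_\sigma$ for $1\le|\sigma|\le d+1$.

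*Step 1.* Choose $m$ *landmark* codewords, or all codewords if there are fewer. The first is arbitrary, and each later one maximizes the Hamming distance to the set already chosen.

*Step 2.* For each assignment of points $\hat x_c\in\Gamma^d$ to the landmarks, and each $\gamma\in\{2^{-1},\dots,2^{-m}\}$, perform Steps 3–5.

*Step 3.* For each $i$, choose $p_i\in A$ with $(z,t)\in\Gamma^{d+1}$ to minimize $\max_c\,(2c_i-1)\,p_i(\hat x_c)$, where $c$ ranges over the landmarks.

*Step 4.* By linear programming, find $\delta\in A_0^n$ with $\|\delta\|\le\gamma$ that maximizes
$$\min_\sigma\ s_\sigma\big(F_\sigma(p)+dF_\sigma(p)[\delta]\big).$$
Replace $p$ by $p+\delta$, rounded to multiples of $n^{-3d}$. If $\gamma>n^{-d+1/8}$, halve $\gamma$ and repeat Step 4.

*Step 5.* If the $p_i$ are balls and $\mathcal C(p)=\mathcal C$, output $p$ and stop.

*Step 6.* If no choice in Step 2 succeeds, output "fail".

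**Lemma 5.3.** *Let $q$ be semi-random. Almost surely, there are assignments in Step 2 for which Step 3 gives $\|p-q\|\to0$.*

*Proof.* We first show that every codeword is within Hamming distance $o(n)$ of a landmark, using the packing argument of [Du]. Otherwise, for some fixed $\zeta>0$ and infinitely many $n$, the $m$ landmarks have pairwise distances at least $\zeta n$. A random sample of $k=\lceil2\zeta^{-1}\log m\rceil$ neurons then distinguishes them all with positive probability. But $k$ balls produce only $O(k^{d+1})$ codewords, since the $q_i(x)$ are affine functions of $(x,|x|^2)$. This is impossible for large $m$.

For each landmark $c$, choose a point $x_c$ in its zone of $q$, with all these points in a fixed bounded set. We claim that every $x\in\Omega$ is a limit of such points. Take points $x_n\to x$ off the spheres, and let $c$ be the landmark nearest to the codeword of $x_n$. Suppose $x_c\to x'\ne x$ along a subsequence. By Lemma 2.1(2), a positive proportion of the balls separate $x_n$ from $x_c$, which contradicts the first paragraph.

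Let $\hat x_c$ be a grid point nearest to $x_c$. Rounding $q_i$ to the grid shows that the minimum in Step 3 is at most $C/m$. If the lemma fails, there is a subsequence with indices $i=i(n)$ such that $|p_i-q_i|$ stays bounded away from $0$, while
$$q_i\to\bar q\in K,\qquad p_i/|p_i|\to u\neq0 .$$
Since $|p_i|\ge1$, the claim gives $u\bar q\ge0$ on $\Omega$. By Lemma 2.1, $u$ is a positive multiple of $\bar q$. Hence $p_i\to\bar q$, a contradiction. ∎

*Proof of Theorem 5.1.* There are $\exp(O(m\log m))=n^{o(1)}$ choices in Step 2. Each leads to $O(\log n)$ linear programs with $O(n^{d+1})$ constraints and coefficients of $O(\log n)$ bits. Step 5 requires the sign patterns of $n$ quadratic polynomials in $d$ variables, which can be listed in polynomial time for fixed $d$ [BPR, Chapter 13]. This step also guarantees that any output is correct.

Now suppose $\mu(q)\ge n^{-2d+1/2}$, and let $\kappa$ be given by Proposition 4.2 for $\varepsilon=1/16$. Fix a sufficiently small power of two $\gamma_0$. By Lemma 5.3, with high probability some choice in Step 2 starts with $\gamma=\gamma_0$ and $\|p-q\|\le\gamma_0$. Throughout that run, $\|p-q\|\le4\gamma_0\le1/\kappa$ and $\gamma\ge\frac12n^{-d+1/8}$.

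We show by induction that at the start of each round of Step 4,
$$\|p-g\cdot q\|\le\gamma\quad\text{for some }g\in\mathcal N.\tag{11}$$
Given (11), the vector $\delta=g\cdot q-p$ is feasible. By Taylor's formula, the optimum is at least $\mu(q)/C-C\gamma^2$. A second application of Taylor's formula shows that the updated and rounded family $p'$ satisfies
$$s_\sigma F_\sigma(p')\ge\mu(q)/C-C'\gamma^2\quad\text{for all }\sigma.\tag{12}$$
The constants here do not depend on $\gamma_0$. By Proposition 4.2, there is $g'\in\mathcal N$ with
$$\|p'-g'\cdot q\|\le\kappa\big(C'\gamma^2+n^{-d+1/16}\big)\le\gamma/2,$$
provided $\gamma_0\le1/(4\kappa C')$ and $n$ is large. This is (11) for the next round.

In the last round, $\gamma^2\le n^{-2d+1/4}=o(\mu(q))$. The families $p'$ and $g\cdot q$ are within $3\gamma$ of each other, and both satisfy (12). So $s_\sigma F_\sigma\ge\mu(q)/C-C''\gamma^2>0$ along the segment between them. By Lemma 2.3,
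$$\mathcal C(p')=\mathcal C(g\cdot q)=\mathcal C(q),$$
and Step 5 succeeds. ∎

## 6. Conclusion: Drawing Typical Place Field Codes

Combining Lemma 2.5 with Theorems 4.1 and 5.1 gives the following.

**Theorem 6.1 (Summary of results).** *Fix $d\ge2$, the parameters $X,r_\pm,\lambda$, and $\varepsilon>0$. Let $q$ be a semi-random family of $n$ balls, each with a density bounded by $n^{1/7}$. With high probability:*

1. *Algorithm 5.2 draws $\mathcal C(q)$ exactly, with balls, in polynomial time.*
2. *Every realization of $\mathcal C(q)$ by balls, including the one drawn, has a Möbius image within $n^{-d+\varepsilon}$ of $q$.*
3. *That image can be chosen so that it is joined to $q$ by a segment of realizations.*

A random family satisfies these hypotheses for large $n$. Near $K$, the norm $\|\cdot\|$ is comparable to the largest difference in center or radius. Theorem 1.1 therefore follows from Theorem 6.1 and Proposition 4.6.

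The results are asymptotic, and the compactness arguments give no explicit bound on how large $n$ must be. We have also assumed that the whole code is observed, that the range of radii does not shrink with $n$, and that the place fields are balls. The last assumption enters most strongly through Lemma 2.2, which reads the sign conditions directly from the canonical form. We do not know a substitute for ellipses, but we expect the conclusions to persist.

**Conjecture 6.2.** *Choose $n$ ellipses in the plane independently and uniformly from a fixed, relatively compact, connected open set of ellipses. With high probability, their code can be drawn exactly with ellipses in polynomial time, and it determines them to within $n^{-2+o(1)}$ up to a projective transformation.*
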